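# Optimal Regret for Latent Bandits under Supply Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds, a platform assigns one of $M$ arms to each of $N$ users and sees a noisy reward for every user. The users fall into $C$ hidden clusters with unknown mean reward vectors. Supply is limited: the vector counting the users on each arm must lie in a given set. This covers repeated bipartite matching, arms with capacities, and menus of at most $k$ arms per round. Algorithms that ignore the clusters have regret $\widetilde O(N\sqrt{MT})$. We determine the minimax regret up to logarithmic factors for constant $C\ge2$. Under uniform capacities it is
$$\min\{NT,\ \sqrt{N(M+N)T}\},$$
as if there were no constraint, and the upper bound holds for arbitrary capacities. Under menus it is
$$\min\{NT,\ N\sqrt T+(N/k)^{1/4}\sqrt{MNT}+MN/k\}.$$
A single algorithm, SPLICE (SPectraL splItting under Constrained Exploration), attains both rates and applies to every supply constraint. It needs no assumption on incoherence, conditioning, separation or cluster sizes.

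## 1 INTRODUCTION

Users with similar tastes can share the cost of exploration. In the latent bandit model of Maillard and Mannor (2014), the users form a few hidden clusters, and the members of a cluster have the same mean rewards. Pal et al. (2023a) showed that the regret then depends on $M+N$ in place of $MN$. Their algorithm, LATTICE, may give any arm to any number of users. Many platforms cannot do so. A job goes to one worker, a restaurant has a fixed number of tables, and a shop stocks only a few products at a time.

Learning under such constraints has been studied from two directions. Johari et al. (2021) match workers of unknown type to a limited supply of jobs, but take the payoffs of the types as known. Erginbas et al. (2022) allow an unknown reward matrix of rank $C$ and prove regret $\widetilde O(\sqrt{CMN(M+N)T})$. They point out that their analysis cannot combine low rank with a limit on the size of an allocation. Indeed, when each user receives one arm, their bound is no better than the $\widetilde O(N\sqrt{MT})$ obtained by ignoring the structure (Kveton et al., 2015). To our knowledge, the optimal regret was open even for perfect matchings with two clusters.

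We consider latent bandits under an arbitrary constraint on how many users each arm may serve. Two easier problems suggest what to expect. If the cluster rewards were known, each user would still have to be classified, which costs about $N\sqrt T$. If the memberships were known, the arms would still have to be learned, which costs about $\sqrt{MNT}$ over long horizons. Without constraints, the sum of these two costs is the right answer.

We show that it remains the right answer under capacities, and that it fails in general. The relevant parameter is the *granularity* $b\in[1,N]$ of the constraint, which measures how large a batch of users must be sent to an arm in order to try it. For constant $C$, SPLICE has regret
$$\widetilde O\big(N\sqrt T+b^{1/4}\sqrt{MNT}+bM\big).$$
Capacities have $b=1$, so we improve on $N\sqrt{MT}$ by a factor of $\sqrt{\min(M,N)}$. Menus of size $k$ have $b=O(N/k)$. We prove matching lower bounds in both cases.

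The central idea comes from LATTICE. One maintains groups of users that are exact unions of clusters, and refines them by taking connected components of a similarity graph. Clusters too close to tell apart simply stay together. Under supply constraints this idea has an additional use: the members of a group can be permuted without affecting feasibility or estimated reward, which provides free randomization.

The difficulty lies in comparing users. An arm that distinguishes two clusters may serve only one user per round, so different users must be compared on different arms. SPLICE first estimates, arm by arm, how much a group disagrees. It then finds the nearly optimal allocation that exposes the most disagreement, and runs a spectral test under that allocation. Either a group splits, or the remaining disagreement is too small to matter to any allocation.

We also allow the reward vectors within a cluster to differ by $\nu$ in each entry. This adds $O(C^2\nu NT)$ to the regret.

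### 1.1 Other Related Work

**Latent bandits.** Lee et al. (2023) removed the incoherence assumptions of Pal et al. (2023a). They repeat pulls at several accuracy levels to find a separating arm and then try that arm on every user of a group. We borrow the first device, while supply constraints rule out the second. Lu and Zhang (2026) study the optimal regret in the same unconstrained model. Pal et al. (2023b) limit how often one user may receive one arm. That constraint couples the rounds of a user, whereas ours couples the users of a round.

**Structured matching.** Sentenac et al. (2021) give gap-dependent guarantees for matching bandits of rank one. Tang et al. (2026) analyze low-rank matrix completion from observed matchings and apply it to online matching. Clusters are a special case of low rank, and we do not settle the general low-rank problem.

**Techniques.** Our exploration plan and the induction over epochs follow the coverage arguments of Dudík et al. (2011) and Agarwal et al. (2014), in a log-barrier form (see Foster et al., 2020). A spectral estimate followed by a test for each individual is standard in community detection (Gao et al., 2017). The fourth root in our bounds has the same origin as the rate for detecting a signal with unknown signs (Ingster and Suslina, 2003).

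## 2 PROBLEM FORMULATION

**Notations:** We write $[n]=\{1,\dots,n\}$. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. The symbol $\lesssim$ hides an absolute constant, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors. Throughout,
$$\iota=\lceil10\ln(2MNT)\rceil.$$

An *assignment* is a map $\rho:[N]\to[M]$, and its *load* is the vector $(|\rho^{-1}(j)|)_{j\in[M]}$. The learner knows a nonempty set $\mathcal L$ of allowed loads, and $\rho$ is *feasible* if its load lies in $\mathcal L$. Arms that no feasible assignment uses are deleted. Our two main examples are the following.

* **Capacities.** Arm $j$ serves at most $\kappa_j$ users, where $\sum_j\kappa_j\ge N$. Bipartite matching is the case $\kappa_j=1$. Leaving users unserved is modeled by an arm with zero reward and capacity $N$.
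* **Menus of size $k$.** At most $k$ distinct arms are used in a round.

In round $t$, the learner chooses a feasible $\rho_t$. Each user $u$ then yields a reward in $[0,1]$, drawn independently from a fixed distribution with mean $P_{u\rho_t(u)}$. All $N$ rewards are observed.

The users are partitioned into at most $C$ unknown clusters, and $C$ is known. We consider two models.

**Cluster Structure (CS).** Users in the same cluster have equal rows in $P$.

**Approximate Cluster Structure (ACS).** For a known $\nu\ge0$, users $u,v$ in the same cluster satisfy $\max_j|P_{uj}-P_{vj}|\le\nu$. Thus CS is the case $\nu=0$.

Let $P(\rho)=\sum_uP_{u\rho(u)}$, and let $\rho^\star$ be a feasible maximizer. We define
$$\mathrm{gap}(\rho)=P(\rho^\star)-P(\rho),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\mathrm{gap}(\rho_t).$$

**Remark 1.** Our learner makes $NT$ pulls in total. In these units, the unconstrained rate of Pal et al. (2023a) is $\sqrt{N(M+N)T}$.

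## 3 PRELIMINARIES

Following Pal et al. (2023a), we call a set of users *nice* if it is a union of clusters. The next lemma is the one-dimensional form of their argument.

**Lemma 1.** *Give each user of a nice set a real score, and join two users if their scores differ by at most $x$. Suppose any two users of the same cluster are joined. Then every connected component is nice, and scores within a component differ by at most $2Cx$.*

*Proof.* Each cluster is a clique, so it lies in one component. A shortest path contains at most two vertices of a clique, so it has fewer than $2C$ edges. ∎

Fix a partition of the users into groups. A *cell* is a pair $(G,j)$ of a group and an arm. The *table* $Z$ of an assignment records the number $Z_{Gj}$ of users in $G$ who receive arm $j$. Let $\mathcal Z$ be the convex hull of the tables of feasible assignments. We call its elements *plans*.

**Definition 1.** The constraint $\mathcal L$ has *granularity* $b\ge1$ if the following holds for every partition into at most $C$ groups. For every plan $z$, there is a random table $Z$ of a feasible assignment such that $\mathbb EZ=z$ and, almost surely, $Z_{Gj}\le2z_{Gj}+b$ in every cell.

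**Lemma 2.** *Every constraint has granularity $N$. Capacities have granularity $1$. Menus of size $k\le N$ have granularity $4CN/k$.*

To *draw* an assignment from $z$, sample $Z$ as in Definition 1, and split each group $G$ uniformly at random among the arms in the numbers $Z_{Gj}$. The result is feasible, because feasibility depends only on the load. User $u\in G$ receives arm $j$ with probability $z_{Gj}/|G|$.

We also use the matrix Bernstein inequality, including its scalar case.

**Lemma 3** (Tropp, 2012, Theorem 1.6). *Let $W_1,\dots,W_\tau$ be independent centered $d_1\times d_2$ matrices with $\|W_t\|\le L$, $\|\mathbb EW_tW_t^\top\|\le v$ and $\|\mathbb EW_t^\top W_t\|\le v$. With probability at least $1-(d_1+d_2)e^{-\iota}$,*
$$\Big\|\frac1\tau\sum_tW_t\Big\|\le\sqrt{\frac{2v\iota}\tau}+\frac{2L\iota}{3\tau}.$$

## 4 SPLICE ALGORITHM FOR CS

### 4.1 Algorithm and Proof Overview

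SPLICE runs in epochs. It maintains a partition into groups, an estimate $\widehat X_{Gj}$ for each cell, and a length parameter $\tau$. The estimated gap of a plan is
$$\widehat{\mathrm{gap}}(z)=\max_{y\in\mathcal Z}\langle y,\widehat X\rangle-\langle z,\widehat X\rangle.$$
In each round, the algorithm allows itself an estimated gap of
$$R_\tau=aC^2\left(\iota\sqrt{\frac{N(N+\sqrt b\,M)}{\tau}}+\frac{\iota bM}{\tau}+\nu N\right),\tag{1}$$
where $a$ is a large absolute constant. We keep $\nu$ in the formulas for use in Section 5. In this section it is zero.

---

**Algorithm 1: SPLICE**

Start with the single group $[N]$, with $\widehat X\equiv1/2$, and with $\tau$ the smallest power of two that is at least $256\iota$. Repeat the following epoch until $T$ rounds have been played.

1. **Plan.** Let $z$ maximize $\langle z,\widehat X\rangle+\frac{R_\tau}{CM}\sum_{G,j}\ln z_{Gj}$ over $\mathcal Z$. Call a cell *covered* if
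$$\frac{z_{Gj}\,\tau}{64\iota\,(2z_{Gj}+b)}\ge1.$$
For a covered cell, let $\bar r_{Gj}$ be the largest power of two not exceeding this ratio.

2. **Means.** Play $\tau$ independent draws from $z$, for one round each. Let $\mu_{Gj}$ be the average reward seen in the cell, or $1/2$ if there is none.

3. **Disagreement.** For each $r\in\{1,2,4,\dots,\tau\}$, play $\tau/r$ independent draws from $z$, holding each for $2r$ rounds. Each user in each draw gives a *record* $(y,y')$ for its cell. These are its average rewards over the first and last $r$ rounds, each minus $\mu_{Gj}$. Put $\Delta_r=\sqrt{\iota/r}$. For a covered cell, with $\bar r=\bar r_{Gj}$, compute:
   * $A_r=\Delta_r^2\times$ (the fraction of records at scale $r$ with $|y|>2\Delta_r$), for each $r\le\bar r$;
   * $B=$ the average of $\phi(y)\phi(y')$ over the records at scale $\bar r$, where $\phi$ clips to $[-4\Delta_{\bar r},4\Delta_{\bar r}]$.

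   Empty averages are zero. Set $s_{Gj}=\max\{B,\max_rA_r\}$ on covered cells and $s_{Gj}=0$ elsewhere.

4. **Informative plan.** Let $z'$ maximize $\langle z',s\rangle$ over plans with $\widehat{\mathrm{gap}}(z')\le R_\tau$. Put $w=(z+z')/2$.

5. **Direction.** Play $\tau$ independent draws from $w$. For each group $G$, let $J$ be its set of covered arms and put $p_j=w_{Gj}/|G|$. Each round gives a matrix $S\in\mathbb R^{G\times J}$ with $S_{uj}=Y_u\mathbf 1\{\rho(u)=j\}/\sqrt{p_j}$, where $Y_u$ is the reward of $u$. Average these matrices and center each column. Let $\widehat v$ be a top right singular vector of the result.

6. **Scores.** Put $\delta=\sqrt{\iota/\tau}$. In each group, set $\omega_j=\widehat v_j/\sqrt{p_j}$ if $j\in J$ and this number is at most $1/\delta$ in absolute value. Set $\omega_j=0$ otherwise. Play $\tau$ new independent draws from $w$, and score each user by the average of $\omega_{\rho(u)}Y_u$. Join two users of the group if their scores differ by at most $6\delta+\nu$.

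7. **Update.** If some group's graph is disconnected, replace the groups by their components. Each component inherits its row of $\widehat X$, and $\tau$ is unchanged. Otherwise set $\widehat X\leftarrow\mu$ and $\tau\leftarrow2\tau$.

If more than $C$ groups ever arise, play arbitrary feasible assignments from then on.

---

Three lemmas describe an epoch that starts with nice groups. For a plan $y$, write $\Lambda(y)=1+\widehat{\mathrm{gap}}(y)/R_\tau$. The first lemma says that $z$ is cheap and covers every plan that looks good.

**Lemma 4.** *We have $\widehat{\mathrm{gap}}(z)\le R_\tau$. Moreover, $\sum_{G,j}y_{Gj}/z_{Gj}\le CM\Lambda(y)$ for every plan $y$.*

Let $\sigma_{Gj}^2$ be the variance of $P_{uj}$ for a uniformly random $u\in G$. Let $f_u$ be the fraction of $u$'s group that belongs to $u$'s cluster, and put
$$\eta_{Gj}=\frac{\iota^2}{\tau}\Big(1+\frac{\sqrt b}{z_{Gj}}\Big).$$
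The second lemma says that $s_{Gj}$ measures disagreement with accuracy $\eta_{Gj}$. The statistics $A_r$ detect rare large deviations, and $B$ detects frequent small ones.

**Lemma 5.** *Fix a covered cell $(G,j)$. With probability $1-O(\iota e^{-\iota})$,*
$$s_{Gj}\lesssim\sigma^2_{Gj}+\eta_{Gj},\qquad f_u(P_{uj}-\mu_{Gj})^2\lesssim s_{Gj}+\eta_{Gj}+\nu^2\quad\text{for all }u\in G.$$

The third lemma says that a group splits unless its total disagreement under $w$ is small.

**Lemma 6.** *Fix a group $G$ of size $n$. With probability $1-O((N+M)e^{-\iota})$, all components of its graph are nice and, if the graph is connected,*
$$\sum_{j\in J}w_{Gj}\sigma_{Gj}^2\lesssim C^3n(\delta^2+\nu^2)+CM\delta^2.$$

Since $z'$ exposes the most estimated disagreement among cheap plans, Lemma 6 controls all plans at once. An epoch without a split therefore yields an accurate estimate of every good assignment. Niceness limits the number of epochs with a split to $C-1$.

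### 4.2 Theoretical Guarantees

**Theorem 1.** *In the CS model, under any constraint of granularity $b$, SPLICE satisfies*
$$\mathrm{Reg}(T)\lesssim C^3\iota^2\Big(N\sqrt T+b^{1/4}\sqrt{MNT}\Big)+C^3\iota^3\,bM.$$

For example, take perfect matchings with $M=N$ and constant $C$. The regret per user is $\widetilde O(\sqrt T)$. It becomes a small fraction of $T$ after polylogarithmically many rounds, although each user has then met only polylogarithmically many arms.

**Remark 2.** An epoch solves one concave program and one linear program over $\mathcal Z$, and computes one singular vector per group. For capacities, $\mathcal Z$ is a flow polytope. For menus with $k\ge C$, it is a product of simplices. In both cases these programs and the draws are computationally efficient.

#### 4.2.1 Lower Bounds

**Theorem 2.** *Let $M,N\ge2$. For each constraint below and each algorithm, there is a CS instance with at most two clusters and Bernoulli rewards on which the stated bound holds.*

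*(a) If every arm has capacity $\kappa$, where $N/M\le\kappa\le N$, then*
$$\mathrm{Reg}(T)\gtrsim\min\big\{NT,\ \sqrt{N(M+N)T}\big\}.$$

*(b) For menus of size $k$, where $2\le k\le\min(M,N)$,*
$$\mathrm{Reg}(T)\gtrsim\min\big\{NT,\ N\sqrt T+(N/k)^{1/4}\sqrt{MNT}+MN/k\big\}.$$

**Corollary 1.** *For constant $C\ge2$, the expressions in Theorem 2 are the minimax regrets up to logarithmic factors. The largest minimax regret over all constraints is*
$$\widetilde\Theta\big(\min\{NT,\ N\sqrt T+N^{3/4}\sqrt{MT}+MN\}\big).$$

*Proof.* Combine Theorems 1 and 2 with Lemma 2 and the trivial bound $NT$. For capacities, note that $\min\{NT,M\}\le\sqrt{MNT}$. For the last claim, take $b=N$ in Theorem 1 and $k=2$ in Theorem 2. ∎

For $M=N\le T$, matchings therefore have regret $\widetilde\Theta(N\sqrt T)$, while menus of size two have regret $\widetilde\Theta(N^{5/4}\sqrt T+N^2)$.

## 5 SPLICE ALGORITHM FOR ACS

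When $\nu>0$, users of one cluster have slightly different expected scores. The term $\nu$ in Step 6 keeps them joined, and the term $\nu N$ in (1) pays for the disagreement that remains. No separation between clusters is required.

**Theorem 3.** *In the ACS model, the bound of Theorem 1 holds with the additional term $O(C^2\nu NT)$.*

## 6 CONCLUSION

We determined the minimax regret of latent bandits under uniform capacities, under menus, and under the hardest supply constraint, for a constant number of clusters and up to logarithmic factors. Capacities preserve the full benefit of collaboration, while indivisible supply can cost a polynomial factor. We have not optimized the dependence on $C$. Our results also do not cover general low-rank rewards, several arms per user, or constraints that change over time.

---

**Organization:** Appendix A proves Lemma 2. Appendix B proves Lemmas 4–6 and the upper bounds. Appendix C proves the lower bounds.

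## A Missing Details in Section 3

**Proof of Lemma 2.** Every plan is a mixture of feasible tables, and their entries are at most $N$. This proves the first claim.

For capacities, fix a plan $z$. Consider the arrays with row sums $|G|$, column sums at most $\kappa_j$, and entries between $\lfloor z_{Gj}\rfloor$ and $\lceil z_{Gj}\rceil$. They form a flow polytope with integer bounds, so its vertices are integral and are tables of feasible assignments. The polytope contains $z$, which is therefore a mixture of these vertices.

For menus with $k<C$, the first claim suffices. Otherwise, take a group of size $n$ and put $m=\min\{n,\lfloor k/C\rfloor\}$. Cut the group into $m$ lots, each of size at most $2n/m$. By the same integrality argument, round $(mz_{Gj}/n)_j$ to a random integer vector with the same mean, with sum $m$, and with each coordinate at most its mean plus one. This gives each arm a number of slots. Match the lots to the slots uniformly at random. Then $\mathbb EZ_{Gj}=z_{Gj}$, and
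$$Z_{Gj}\le\Big(\frac{mz_{Gj}}n+1\Big)\frac{2n}m\le2z_{Gj}+\frac{4CN}k.$$
All groups together use at most $k$ arms. ∎

## B Proofs of Theorems 1 and 3

We treat general $\nu\ge0$. If $T<512\iota$, the trivial bound $NT\le N\sqrt{512\iota T}$ suffices. So assume $T\ge512\iota$. Since $\tau$ doubles only after an epoch of length at least $2\tau$, we always have $\tau\le T$. In particular, $\log_2\tau\lesssim\iota$ and $\iota e^{-2\iota}\le1/\tau$.

In Sections B.1–B.3, we condition on the history before an epoch whose groups are nice. There are then at most $C$ groups.

### B.1 Proof of Lemma 4

Every cell is positive in some feasible table, because users can be permuted. Hence the maximizer $z$ is strictly positive. Put $\lambda=R_\tau/(CM)$. First-order optimality gives, for every plan $y$,
$$\langle y-z,\widehat X\rangle+\lambda\sum_{G,j}\Big(\frac{y_{Gj}}{z_{Gj}}-1\Big)\le0.$$
There are at most $CM$ cells, so
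$$\widehat{\mathrm{gap}}(z)+\lambda\sum_{G,j}\frac{y_{Gj}}{z_{Gj}}\le\widehat{\mathrm{gap}}(y)+R_\tau.$$
Taking $y$ with zero estimated gap gives the first claim. Dropping the first term gives the second. ∎

### B.2 Proof of Lemma 5

We omit the subscript $Gj$.

**Sample sizes.** At a scale $r\le\bar r$, the number $n_r$ of records is a sum of independent variables in $[0,2z+b]$. Its mean is $z\tau/r\ge64\iota(2z+b)$. By the Chernoff bound,
$$n_r\ge\frac{z\tau}{2r}\tag{2}$$
except with probability $e^{-8\iota}$. In the same way, Step 2 gives at least $z\tau/2$ rewards. Condition on the tables of Steps 2 and 3, and assume these bounds.

In each draw, the users in the cell form a uniformly random subset $U\subseteq G$ of a given size. For any $g\ge0$, Maclaurin's inequality gives
$$\mathbb E\prod_{u\in U}g(u)\le\Big(\frac1{|G|}\sum_{u\in G}g(u)\Big)^{|U|}.$$
Take $g(u)$ to be the moment generating function of a statistic of $u$'s record. It follows that the Chernoff and Hoeffding bounds apply as if each record came from an independent uniform user of $G$.

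**The mean.** By Hoeffding's inequality, $\mu$ is within $\sqrt{2\iota/(z\tau)}$ of the group average of $P_{uj}$, except with probability $2e^{-2\iota}$. Condition on such a value of $\mu$, and put $d_u=P_{uj}-\mu$. Then
$$Q:=\frac1{|G|}\sum_{u\in G}d_u^2\le\sigma^2+2\eta.\tag{3}$$
For a record of user $u$ at scale $r$, the entries $y,y'$ are independent and identically distributed in $[-1,1]$, with mean $d_u$. Moreover,
$$\Pr(|y-d_u|\ge\Delta_r)\le2e^{-2\iota}.\tag{4}$$

**The statistics $A_r$.** Let $\pi_r$ be the probability that the record of a uniform user has $|y|>2\Delta_r$. By (4) and Markov's inequality, $\pi_r\le Q/\Delta_r^2+2e^{-2\iota}$. By (2), $\Delta_r^2\iota/n_r\le2\eta$. The Chernoff bound therefore gives, except with probability $2e^{-\iota}$,
$$\tfrac12\Delta_r^2\pi_r-O(\eta)\le A_r\le2\Delta_r^2\pi_r+O(\eta).\tag{5}$$
In particular, $A_r\lesssim Q+\eta$.

**The statistic $B$.** Write $\Delta=\Delta_{\bar r}$, and let $m_u=\mathbb E\phi(y)$ for a record of user $u$. Then $\mathbb EB$ is the average of $m_u^2$ over $G$. We use (4) in two cases.

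* If $|d_u|\le3\Delta$, clipping has probability at most $2e^{-2\iota}$, so $|m_u-d_u|\le2e^{-2\iota}$.
* If $|d_u|>3\Delta$, then $2\Delta-4e^{-2\iota}\le|m_u|\le4\Delta$.

In both cases,
$$\min\{|d_u|,2\Delta\}-4e^{-2\iota}\le|m_u|\le\tfrac43|d_u|+2e^{-2\iota}.\tag{6}$$

The terms averaged in $B$ are at most $16\Delta^2$ in absolute value. Also, $\bar r>z\tau/(128\iota(2z+b))$. By Hoeffding's inequality and (2), except with probability $2e^{-\iota}$,
$$|B-\mathbb EB|\lesssim\Delta^2\sqrt{\frac{\iota}{n_{\bar r}}}\lesssim\frac{\iota^{3/2}}{\sqrt{\bar rz\tau}}\lesssim\frac{\iota^2\sqrt{2z+b}}{z\tau}\lesssim\eta.\tag{7}$$
The last step uses $1/\sqrt z\le1+1/z$ and $b\ge1$. By (6) and (7), $B\lesssim Q+\eta$. Together with (3) and the bound on $A_r$, this proves the first claim.

**The second claim.** Fix $u$, and let $d$ be the minimum of $|d_v|$ over $u$'s cluster. Since $|d_u|\le d+\nu$, it suffices to show that $f_ud^2\lesssim s+\eta$.

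Suppose first that $d<3\Delta$. By (6), every $v$ in the cluster has $|m_v|\ge\frac23d-4e^{-2\iota}$. Hence $f_ud^2\lesssim\mathbb EB+\eta$, and (7) finishes this case.

Suppose next that $d\ge3\Delta$. Let $r\le\bar r$ be the smallest scale with $3\Delta_r\le d$. Since $d\le1<3\Delta_1$, we have $r>1$, and minimality gives $d^2<18\Delta_r^2$. By (4), $\pi_r\ge f_u/2$. Now (5) gives $f_ud^2\lesssim A_r+\eta$.

A union bound over the $O(\iota)$ scales completes the proof. ∎

### B.3 Proof of Lemma 6

If $n=1$ or $J$ is empty, the graph is connected and the sum is zero. Otherwise, condition on Steps 1–4 and omit the subscript $G$.

For $j\in J$, we have $w_j\ge z_j/2$. Since the cell is covered, a table drawn from $w$ satisfies
$$Z_j\le2w_j+b\le\beta w_j,\qquad\text{where }\beta=\frac{\tau}{32\iota}.\tag{8}$$
Let $\Pi$ be the projection in $\mathbb R^G$ orthogonal to the all-ones vector, and put
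$$D=\mathbb E[\Pi S]=\Pi\,(P_{uj}\sqrt{p_j})_{u\in G,\,j\in J}.$$
Then $\|D\|_F^2=\sum_{j\in J}w_j\sigma_j^2$, which is the quantity to be bounded. Step 5 computes the average $\widehat D$ of $\tau$ independent copies of $\Pi S$.

**Accuracy of $\widehat D$.** The columns of $S$ have disjoint supports. So $S^\top S$ is diagonal, with entries at most $Z_j/p_j$. By (8) and $\mathbb EZ_j=np_j$,
$$\|\Pi S\|\le\sqrt{\beta n},\qquad\|\mathbb E[S^\top\Pi S]\|\le n.$$
Two given users both receive arm $j$ with probability
$$q_j=\frac{\mathbb E[Z_j(Z_j-1)]}{n(n-1)}\le\frac{\mathbb EZ_j^2}{n^2}\le\beta p_j^2.$$
Let $x$ be a unit vector with $\Pi x=x$. Separating the diagonal and off-diagonal terms gives
$$\mathbb E\Big(\sum_ux_uS_{uj}\Big)^2\le1+\frac{q_j}{p_j}\sum_{u\ne v}x_ux_vP_{uj}P_{vj}\le1+\beta p_j\Big(\sum_ux_uP_{uj}\Big)^2.$$
Summing over $j$ shows that $\|\mathbb E[\Pi SS^\top\Pi]\|\le M+\beta\|D\|^2$.

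Apply Lemma 3 to the copies of $\Pi S-D$, with $L=2\sqrt{\beta n}$ and $v=n+M+\beta\|D\|^2$. This gives
$$\|\widehat D-D\|\le\tfrac14\|D\|+2\delta\sqrt{n+M}.$$
Since $\widehat v$ is a top singular vector of $\widehat D$,
$$\|D\widehat v\|\ge\|D\|-2\|\widehat D-D\|\ge\tfrac12\|D\|-4\delta\sqrt{n+M}.\tag{9}$$

**Accuracy of the scores.** Condition on Step 5. The score of $u$ has mean $\xi_u=\sum_jp_j\omega_jP_{uj}$. Its summands have absolute value at most $1/\delta$ and second moment at most $\sum_jp_j\omega_j^2\le1$. By Lemma 3, all scores are within $(\sqrt2+\frac43)\delta\le3\delta$ of their means, except with probability $2ne^{-\iota}$.

For $u,v$ in the same cluster,
$$|\xi_u-\xi_v|\le\nu\sum_{j\in J}|\widehat v_j|\sqrt{p_j}\le\nu.$$
So $u$ and $v$ are joined, and Lemma 1 shows that the components are nice.

**The connected case.** By Lemma 1, the numbers $\xi_u$ lie in an interval of length $O(C(\delta+\nu))$. An arm of $J$ whose weight was truncated to zero has $\sqrt{p_j}<\delta|\widehat v_j|$. Therefore
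$$\Big|\xi_u-\sum_{j\in J}\widehat v_j\sqrt{p_j}P_{uj}\Big|\le\delta\sum_{j\in J}\widehat v_j^2=\delta.$$
The vector $D\widehat v$ is obtained by centering these sums over $u$, so its entries are $O(C(\delta+\nu))$. By (9),
$$\|D\|^2\lesssim C^2n(\delta^2+\nu^2)+M\delta^2.$$

Finally, replace each row of $P$ by a representative of its cluster. This shows that $D$ is within $\nu\sqrt n$ of a matrix of rank at most $C$, in Frobenius norm. By the Eckart–Young theorem, $\|D\|_F^2\le C\|D\|^2+n\nu^2$, and the lemma follows. ∎

### B.4 Detailed Proof

Call the state at the start of an epoch *valid* if its groups are nice and every feasible assignment $\rho$, with table $Z$, satisfies
$$|\langle Z,\widehat X\rangle-P(\rho)|\le R_\tau+\tfrac14\mathrm{gap}(\rho).\tag{10}$$
The initial state is valid. Indeed, $\tau\le512\iota$ there, so $R_\tau\ge N$ when $a$ is large.

Apply (10) to $\rho$, to $\rho^\star$, and to an assignment of largest estimated value. In a valid state, this gives
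$$\widehat{\mathrm{gap}}(Z)\le\tfrac54\mathrm{gap}(\rho)+2R_\tau,\qquad \mathrm{gap}(\rho)\le\tfrac43\big(\widehat{\mathrm{gap}}(Z)+2R_\tau\big).\tag{11}$$

**Lemma 7.** *Suppose an epoch starts in a valid state, and the conclusions of Lemmas 5 and 6 hold for all covered cells and all groups. Then the next state is valid.*

*Proof.* The new groups are nice by Lemma 6. If a split occurs, neither $\tau$ nor the estimated value of any assignment changes, so (10) persists.

Suppose no split occurs, and put
$$V=C^3\Big(\frac{\iota^2(N+\sqrt b\,M)}{\tau}+N\nu^2\Big).$$
By Lemma 4, every plan $y$ satisfies
$$\langle y,\eta\rangle\le\frac{\iota^2}{\tau}\big(N+\sqrt b\,CM\Lambda(y)\big)\le\Lambda(y)V.\tag{12}$$
We have $z'\le2w$ and $\Lambda(z')\le2$. Combining Lemma 5, Lemma 6 summed over the groups, and (12),
$$\langle z',s\rangle\lesssim\sum_{(G,j)\text{ covered}}w_{Gj}\sigma_{Gj}^2+\langle z',\eta\rangle\lesssim V.$$

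Now fix a feasible $\rho$ with table $Z$, and write $\Lambda=\Lambda(Z)$. Mix $Z$, with weight $1/\Lambda$, with a plan of zero estimated gap. The mixture has estimated gap at most $R_\tau$, so it is a candidate in Step 4. Since $s\ge0$,
$$\langle Z,s\rangle\le\Lambda\langle z',s\rangle\lesssim\Lambda V.\tag{13}$$

Let $d_u=P_{u\rho(u)}-\mu_{G(u)\rho(u)}$, where $G(u)$ is the group of $u$. Let $U$ be the set of users that $\rho$ places in covered cells. Each cluster contributes the size of its group to $\sum_u1/f_u$, so this sum is at most $CN$. By Cauchy–Schwarz, Lemma 5, (12) and (13),
$$\sum_{u\in U}|d_u|\le\sqrt{CN}\Big(\sum_{u\in U}f_ud_u^2\Big)^{1/2}\lesssim\sqrt{CN}\,\big(\langle Z,s+\eta\rangle+N\nu^2\big)^{1/2}\lesssim\Lambda\sqrt{CNV}.$$

Since $\tau\ge256\iota$, an uncovered cell has $z_{Gj}<128\iota b/\tau$. By Lemma 4, the number of users outside $U$ is therefore at most $128\iota bCM\Lambda/\tau$. Each of them has $|d_u|\le1$.

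Comparing the last two bounds with (1) gives $\sum_u|d_u|\lesssim\Lambda R_\tau/a$, where the hidden constant does not depend on $a$. For large $a$, using (11),
$$|\langle Z,\mu\rangle-P(\rho)|\le\frac{\Lambda R_\tau}8\le\frac38R_\tau+\frac5{32}\mathrm{gap}(\rho).$$
Since $R_{2\tau}\ge R_\tau/2$, the new state satisfies (10). ∎

**Proof of Theorems 1 and 3.** There are at most $T$ epochs. By Lemmas 5–7 and a union bound, all states are valid except with probability $O(1/(NT))$. Epochs that start in an invalid state thus contribute $O(1)$ to the regret.

Consider an epoch that starts in a valid state. Both $z$ and $w$ have estimated gap at most $R_\tau$, whatever rewards are observed. The function $\widehat{\mathrm{gap}}$ is affine, so (11) bounds the expected regret of each round by $4R_\tau$. The term $\nu N$ in (1) contributes $O(C^2\nu NT)$ over the whole horizon. The epoch has $O(\iota\tau)$ rounds, so the other terms contribute at most a constant times
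$$C^2\iota^2\Big(\sqrt{N(N+\sqrt b\,M)\,\tau}+bM\Big).$$

Groups are never merged, and there are at most $C$ of them. Hence at most $C$ epochs end in a split, and every other completed epoch doubles $\tau$. There are therefore $O(C+\iota)$ epochs, and the sum of $\sqrt\tau$ over them is $O(C\sqrt T)$. Summing proves Theorem 3, and Theorem 1 is the case $\nu=0$. ∎

## C Proof of Theorem 2

We bound the expected regret under four distributions over instances. The theorem follows by taking the largest applicable bound. We measure rewards relative to $1/2$, and write $\mathrm{kl}$ for the divergence between Bernoulli distributions. For $|\epsilon|\le1/4$,
$$\mathrm{kl}(\tfrac12,\tfrac12+\epsilon)\le4\epsilon^2,\qquad\mathrm{kl}(\tfrac12+\epsilon,\tfrac12-\epsilon)\le22\epsilon^2.$$

### C.1 Unknown memberships: the term $N\sqrt T$

Under either constraint, some feasible load has all entries at most $\lceil N/2\rceil\le3N/4$. Hence some set $J$ of arms carries between $N/4$ and $3N/4$ of this load. Put $v_j=1$ on $J$ and $v_j=-1$ elsewhere. Give the users independent uniform signs $\chi_u$, and let
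$$P_{uj}=\tfrac12+\epsilon\chi_uv_j,\qquad\epsilon=\frac1{32\sqrt T}.$$

Fix $\lceil N/4\rceil$ disjoint pairs of users. Give each pair one place in $J$ and one outside $J$, in the better of the two orders. Each pair gains $\epsilon$ in expectation. Assign the remaining users independently of their signs. The optimum therefore gains at least $\epsilon N/4$ per round in expectation.

The laws of the transcript given $\chi_u=1$ and given $\chi_u=-1$ have divergence at most $22T\epsilon^2$. By Pinsker's inequality, $\mathbb E[\chi_uv_{\rho_t(u)}]\le1/8$. The learner thus gains at most $\epsilon N/8$ per round, and its regret is at least $N\sqrt T/256$.

### C.2 Unknown arms under capacities: the term $\sqrt{MNT}$

By Section C.1, we may assume $M\ge16N$. Put $K=\lceil N/\kappa\rceil$ and $q=K/M$, so that $q\le1/16$ and $q\kappa\le2N/M$.

Use a single cluster. Each arm is independently *good* with probability $q$. Good arms have mean $\frac12+\epsilon$ and the others have mean $\frac12$, where
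$$\epsilon=\min\Big\{\frac14,\sqrt{\frac{M}{128NT}}\Big\}.$$
The number $H$ of good arms satisfies $\mathbb E(K-H)_+=\frac12\mathbb E|H-K|\le\sqrt K/2\le K/2$. The optimum gains at least $\epsilon N\min\{1,H/K\}$ per round, which has expectation at least $\epsilon N/2$.

Let $n_j\le\kappa T$ be the total number of pulls of arm $j$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the transcript given that $j$ is good and not good, respectively. Their divergence satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4\epsilon^2\mathbb E_0n_j$. We use the triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_1})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ to obtain
$$\sqrt{\mathbb E_1n_j}\le\sqrt{\mathbb E_0n_j}+\sqrt{4\epsilon^2\kappa T\,\mathbb E_0n_j}.$$
Hence $\mathbb E_1n_j\le(2+8\epsilon^2\kappa T)\,\mathbb E_0n_j$. Also, $(1-q)\mathbb E_0n_j\le\mathbb En_j$. Summing over $j$, the expected number of good pulls is at most
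$$\frac q{1-q}(2+8\epsilon^2\kappa T)NT\le\frac4{15}NT.$$
The regret is at least $\frac7{30}\epsilon NT$. Together with Section C.1, this proves part (a).

### C.3 A divisive arm under menus: the term $(N/k)^{1/4}\sqrt{MNT}$

By Section C.1, we may assume $M\ge256$. Choose an arm $j$ uniformly at random, and give the users independent uniform signs $\chi_u$. Let $P_{uj}=\frac12+\epsilon\chi_u$, and let all other means be $\frac12$. Here
$$\epsilon=\min\Big\{\frac14,\ c\sqrt{M/T}\,(kN)^{-1/4}\Big\}$$
for a small absolute constant $c$. Since $k\ge2$, the optimum gives arm $j$ exactly to the positive users. It gains $\epsilon N/2$ per round in expectation.

Let $\mathbb P_j$ be the law of the transcript given $j$, averaged over the signs. Let $\mathbb P_0$ be its law when every mean is $\frac12$.

**Stopping.** Stop the process just before any round that would cause either of the following:

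* arm $j$ has been used in more than $32kT/M$ rounds;
* arm $j$ has been pulled more than $32NT/M$ times.

Summed over all arms, these two counts are at most $kT$ and $NT$. So under $\mathbb P_0$, the probability of stopping is at most $1/16$ on average over $j$. If $m_u$ is the number of pulls of $j$ by user $u$ in the stopped process, then
$$\sum_um_u^2\le\max_um_u\cdot\sum_um_u\le\frac{2^{10}kNT^2}{M^2}.\tag{14}$$

**Div**ergence.** Define $\theta$ by $\tanh\theta=2\epsilon$, so that $2\epsilon\le\theta\le4\epsilon$. Let $W_{u,i}$ be the number of ones minus the number of zeros among the first $i$ rewards of $u$ on arm $j$.

Under $\mathbb P_j$, the signs remain independent given the history. After $i$ such rewards, $\chi_u$ has posterior mean $\tanh(\theta W_{u,i})$, so the next reward has mean $\frac12+\epsilon\tanh(\theta W_{u,i})$. By the chain rule, the stopped transcripts satisfy
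$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\theta^4\sum_u\mathbb E_0\sum_{0\le i<m_u}W_{u,i}^2.\tag{15}$$

Fix $u$ and omit it from the notation. Under $\mathbb P_0$, the sequence $W_i$ is a simple random walk, and each step is decided on before its outcome is seen. The expected increment of $W_i^4$ is $6W_i^2+1$, and that of $iW_i^2$ is $W_i^2+i+1$. Put $F=\mathbb E_0\sum_{0\le i<m}(W_i^2+1)$. Optional stopping gives
$$\mathbb E_0W_m^4\le6F,\qquad F\le\mathbb E_0[mW_m^2].$$
By Cauchy–Schwarz, $F\le\sqrt{6F\,\mathbb E_0m^2}$, and hence $F\le6\,\mathbb E_0m^2$.

Combining this with (14) and (15),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\lesssim\frac{\epsilon^4kNT^2}{M^2}\le c^4.$$

**Regret.** For small $c$, Pinsker's inequality bounds the total variation distance between the stopped transcripts by $1/16$. So under $\mathbb P_j$, the probability of stopping is at most $1/8$ on average over $j$. The expected number of pulls of the chosen arm over the whole horizon is therefore at most
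$$\frac{32NT}M+\frac{NT}8\le\frac{NT}4.$$
Each such pull gains at most $\epsilon$, and all other pulls gain nothing. The regret is at least
$$\frac{\epsilon NT}4\gtrsim\min\big\{NT,\ (N/k)^{1/4}\sqrt{MNT}\big\}.$$

### C.4 Trying every arm under menus: the term $MN/k$

By Section C.1, we may assume $M\ge4k$. Use a single cluster. One uniformly random arm always gives reward $1$, and all other arms give reward $0$.

Until it uses this arm, the learner sees only zeros. It therefore uses the arm within the first $t$ rounds with probability at most $tk/M$. Each round $t\le M/(2k)$ thus has expected regret at least $N/2$, and the total regret is at least
$$\frac N2\min\Big\{T,\ \Big\lfloor\frac M{2k}\Big\rfloor\Big\}\gtrsim\min\{NT,\ MN/k\}.$$
Together with Sections C.1 and C.3, this proves part (b). ∎
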